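# Query Complexity of Verifying and Estimating the Hop Parameter in Connected Submodular Function Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Constant-factor guarantees for connected submodular function maximization rest on a parameter $h$: the objective must be additive on any two node sets at least $h$ hops apart. In this paper, we ask how many evaluations of a monotone submodular function $f$ on an $n$-node graph are needed to check this property, or to estimate the least valid value $h(f)$. We first show that, on every graph, the number of value queries needed to check a given $h$ equals, up to a factor $O(n)$, the number of minimal separators of the $(h-1)$th power of the graph. We then determine how well $h(f)$ can be estimated with polynomially many queries. If exact additivity must be certified, the best worst-case approximation factor is $\Theta(n/\log n)$. If it suffices to certify that every set keeps a fixed fraction $\gamma\in(0,1)$ of its value in the presence of any distant set, the best factor is $\Theta(\log n)$. On unit disk graphs with known coordinates, this weaker property can be certified at distance at most $h(f)+1$ with $n\cdot2^{O(h(f)^2/(1-\gamma)^2)}$ queries, whereas removing the extra hop takes exponentially many. Our algorithms are deterministic, and our query lower bounds allow randomization.

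***Index Terms*—** Submodular function maximization, partial additivity, query complexity, minimal separators, UAV deployment.

## I. Introduction

In this paper, we study whether the main assumption behind a family of network deployment algorithms can be checked. Consider $K$ UAVs that are to form a connected network over a disaster area. The candidate locations are the nodes of a communication graph $G$, and a monotone submodular function $f(S)$ measures the service provided from a set $S$ of locations. Wang et al. [1] gave a $\frac{1-1/e}{2h+2}$-approximation algorithm for choosing the locations, improving on Xu et al. [2]. Both results assume *partial additivity*: $f(A\cup B)=f(A)+f(B)$ whenever $A$ and $B$ are at least $h$ hops apart.

In [1], a valid $h$ is derived from the communication ranges in a disk model. A planner whose objective comes from a simulator with terrain, obstacles and service capacities has no such formula, and can only evaluate $f$. This raises a natural question: *can $h$ be found from evaluations of $f$?*

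For a coverage function the answer is yes, since two sets overlap in value only if two of their nodes do. For a general submodular function, two large sets may overlap although no small parts of them do, and there are exponentially many pairs of distant sets.

### A. Novelty

To our knowledge, earlier work treats $h$ as given, and the cost of finding it has not been studied. Our upper and lower bounds come from two observations.

On one hand, overlap in value is monotone, so a single additivity test certifies all subsets of the tested sets. On the other hand, an overlap between distant sets can be concealed from every query that connects them. Together these facts reduce verification, on each individual graph, to a covering problem.

The concealed overlap in this argument is very small. Our main construction conceals one that destroys almost the whole value of a set, at a distance of $\Omega(\log n)$ hops. It combines a Hamming graph with a supermodular function that is positive only on sets too scattered to be guessed.

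### B. Contributions

Theorems 1 and 2 characterize the query complexity of verification on every graph, up to a factor $O(n)$.

For estimation, an algorithm must output a distance $r$ such that $f(A\cup B)\ge f(B)+\gamma f(A)$ whenever $A$ and $B$ are at least $r$ hops apart. The case $\gamma=1$ is partial additivity. Theorems 3–6 give the following bounds, where $h=h(f)$.

| Graphs | $\gamma$ | Achievable $r$ | Queries | Not achievable with polynomially many queries, even if $h\le2$ |
|---|---|---|---|---|
| all | $1$ | $h+O(n/\log n)$ | $O(n^2)$ | $r=o(n/\log n)$ |
| all | fixed in $(0,1)$ | $(1+\log_{1/\gamma}n)\,h$ | $O(n^2h)$ | $r=o(\log n)$ |
| unit disk, coordinates known | fixed in $(0,1)$ | $h+1$ | $n\cdot2^{O(h^2/(1-\gamma)^2)}$ | $r\le h$ |

Finally, verification is coNP-complete when $f$ counts the users served by unit-capacity UAVs with arbitrary, explicitly given service sets (Theorem 7).

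Section II gives preliminaries. Sections III and IV treat verification and estimation. Section V considers unit disk graphs, and Section VI considers explicit objectives. Section VII reviews related work, and Section VIII concludes.

## II. Preliminaries

### A. System Model

Let $G=(V,E)$ be a known connected graph with $n\ge2$ nodes. Let $\mathcal L(u,v)$ be the hop distance, and let $\mathcal L(A,B)$ be its minimum over $u\in A$ and $v\in B$. The graph $G_a$ joins distinct nodes that are fewer than $a$ hops apart. Thus $G_a$ is the $(a-1)$th power of $G$, and $G_2=G$.

The function $f:2^V\to\mathbb Z^{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. A *query* returns $f(S)$ for any chosen set $S$. Write $f(A\mid B)=f(A\cup B)-f(B)$. For a set function $F$ and distinct $u,v\notin S$, put
$$\partial_{uv}F(S)=F(S+u+v)-F(S+u)-F(S+v)+F(S).$$
Recall that $F$ is submodular if and only if all these differences are nonpositive. Logarithms are to base 2 unless indicated otherwise.

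### B. Overlap Between Two Sets

The *overlap* of $A$ and $B$ is $\Delta(A,B)=f(A)+f(B)-f(A\cup B)$. The following facts are standard.

*Lemma 1:*

(a) $\Delta$ is nonnegative and nondecreasing in each argument.

(b) If $C_1,\dots,C_s$ partition $S$ and $f(S)=\sum_if(C_i)$, then $f(W)=\sum_if(W\cap C_i)$ for all $W\subseteq S$.

(c) Every set $A$ has node weights $q\ge0$ such that $q(A)=f(A)$ and $q(A')\le f(A')$ for all $A'\subseteq A$.

*Proof:* For (a), $\Delta$ is symmetric and equals $f(A)-f(A\mid B)$, and $f(A\mid B)$ is nonincreasing in $B$. For (b), we have $\sum_if(C_i)-f(S)=\sum_i\Delta(C_i,C_1\cup\dots\cup C_{i-1})$. Every term on the right is zero, and by (a) it stays zero after intersecting with $W$. For (c), order $A$ and let $q(v)$ be the marginal value of $v$ given its predecessors. ■

### C. The Value of $h$

Let $h(f)$ be the least integer $h\ge1$ such that $\Delta(A,B)=0$ for all nonempty $A,B$ with $\mathcal L(A,B)\ge h$. Then $h(f)\le n$. Moreover, $h(f)\le a$ if and only if, for every $S$, the value $f(S)$ is the sum of the values of the components of $G_a[S]$.

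Following Krause et al. [4], we call $f$ *$(r,\gamma)$-local* if $f(A\mid B)\ge\gamma f(A)$ for all nonempty $A,B$ with $\mathcal L(A,B)\ge r$. In particular, $f$ is $(r,1)$-local if and only if $r\ge h(f)$.

### D. Problem Definition

Given integers $1\le a\le b$, the *$(a,b)$-verification problem* is to accept if $h(f)\le a$ and to reject if $h(f)>b$. When $a=b$, this is the problem of deciding whether $a$ is a valid hop parameter.

Given $\gamma\in(0,1]$, the *$\gamma$-estimation problem* is to output an integer $r$ such that $f$ is $(r,\gamma)$-local, with $r$ as small as possible relative to $h(f)$.

Randomized algorithms must succeed with probability at least $2/3$, and queries are counted in the worst case. We use the usual indistinguishability argument in the following form.

*Lemma 2:* Suppose an algorithm must accept $f_0$ and reject every outcome of a random function $f_X$. If $\Pr[f_X(S)\ne f_0(S)]\le p$ for each set $S$, then the algorithm needs at least $1/(3p)$ queries.

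*Proof:* Fix the random bits. The runs on $f_0$ and $f_X$ coincide unless the run on $f_0$ queries a set on which the two functions differ. With $Q$ queries, this has probability at most $Qp$. The acceptance probabilities must differ by at least $1/3$. ■

### E. A Related Problem

We explain why $\gamma<1$ is relevant to connected maximization. The algorithms in [1]–[3] order all nodes greedily and give each node its marginal value as a profit $p(v)$. Partial additivity is used to show that much profit lies near an optimal solution, after which the algorithms work with the additive profits. This argument of Khuller et al. [3] loses only a factor $\gamma$ under the weaker property.

*Lemma 3:* If $f$ is $(r,\gamma)$-local and $|S^*|=K\ge1$, then some $K$ nodes within $r-1$ hops of $S^*$ have total profit at least $\gamma(1-1/e)f(S^*)$.

*Proof:* Let $N_i$ consist of the first $i$ such nodes in the greedy order, where $i<K$. Let $U$ be the set of all nodes preceding the next such node, and let $F=U\setminus N_i$. Then
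$$f(S^*\cup U)\ge f(S^*\cup F)\ge p(F)+\gamma f(S^*),\qquad f(U)=p(F)+p(N_i).$$
The next such node therefore has profit at least $f(S^*\mid U)/K\ge(\gamma f(S^*)-p(N_i))/K$. Iterating $K$ times proves the claim. ■

## III. Verification Algorithm for an Arbitrary Graph

### A. Basic Idea of the Algorithm

A set $S$ *$a$-splits* a set $W$ if $W\subseteq S$ and $W$ meets at least two components of $G_a[S]$. By Lemma 1(b), one test on $S$ decomposes the value of every set that $S$ splits.

Let $\tau_{a,b}$ be the least size of a family $\mathcal S$ such that every nonempty $W$ with $G_b[W]$ disconnected is $a$-split by a member of $\mathcal S$. Such a family exists, because each such $W$ splits itself.

### B. Algorithm

> **Algorithm 1** `Verify`
>
> **Input:** $G$, $f$, $a$, and a family $\mathcal S$ as above.
>
> 1. For each $S\in\mathcal S$, query $S$ and every component $C$ of $G_a[S]$.
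> 2. Accept if $f(S)=\sum_Cf(C)$ for every $S\in\mathcal S$. Otherwise reject.

### C. Algorithm Analysis

*Theorem 1:* Given any connected graph $G$ and integers $1\le a\le b$, Algorithm 1 with a smallest family $\mathcal S$ solves $(a,b)$-verification using at most $(n+1)\tau_{a,b}$ queries. Every deterministic algorithm needs at least $\tau_{a,b}$ queries, and every randomized algorithm needs at least $\tau_{a,b}/(2n)$.

*Proof:* If $h(f)\le a$, the algorithm accepts. Conversely, suppose that it accepts. We prove by induction on $|A\cup B|$ that $\Delta(A,B)=0$ whenever $\mathcal L(A,B)\ge b$. This is trivial if one of the sets is empty. Otherwise some $S\in\mathcal S$, with components $C_i$, splits $A\cup B$. Each $(A\cup B)\cap C_i$ is smaller than $A\cup B$. Lemma 1(b) and induction give
$$f(A\cup B)=\sum_if((A\cup B)\cap C_i)=\sum_i\big(f(A\cap C_i)+f(B\cap C_i)\big)=f(A)+f(B).$$

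For the lower bounds, let $\kappa(S)$ count the subsets of $S$ that have at least two nodes and are connected in $G_a$. For each $W$ with $G_b[W]$ disconnected, let $g_W(S)$ be 1 if $S$ $a$-splits $W$, and 0 otherwise. Define
$$f_0(S)=2^{n+1}|S|-2\kappa(S),\qquad f_W=f_0-g_W.\tag{1}$$
Both functions vanish on $\emptyset$. Both are monotone, since adding a node increases $\kappa$ by at most $2^{n-1}$.

The difference $\partial_{uv}\kappa(S)$ counts the connected subsets of $S+u+v$ that contain both $u$ and $v$. Hence $f_0$ is submodular. It is also additive over the components of $G_a[S]$, so $h(f_0)\le a$.

To show that $f_W$ is submodular, we distinguish two cases.

*Case 1: $u$ and $v$ lie in the same component of $G_a[S+u+v]$.* Then $\partial_{uv}\kappa(S)\ge1$ and $|\partial_{uv}g_W(S)|\le2$, so $\partial_{uv}f_W(S)\le0$.

*Case 2: they lie in different components.* Write $g_W=i_W-c_W$, where $i_W(S)$ indicates that $W\subseteq S$, and $c_W(S)$ indicates that $W$ lies inside one component of $G_a[S]$. The function $c_W$ is additive over components. The change in $c_W$ caused by adding $u$ thus depends only on the component of $u$, which $v$ does not affect. So $\partial_{uv}c_W(S)=0$. Since $\partial_{uv}i_W(S)\ge0$, we again have $\partial_{uv}f_W(S)\le0$.

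Now partition $W$ into nonempty sets $A,B$ with $\mathcal L(A,B)\ge b$. Their overlap under $f_W$ is 1, so $h(f_W)>b$. Yet $f_W$ differs from $f_0$ only on sets that split $W$.

A deterministic algorithm run on $f_0$ must therefore query a set splitting each $W$, and so makes at least $\tau_{a,b}$ queries. A randomized algorithm with $Q$ queries, run on $f_0$, must query a set splitting any given $W$ with probability at least $1/3$. In $2n$ independent runs, $W$ is missed with probability at most $(2/3)^{2n}<2^{-n}$. By a union bound, some $2nQ$ sets split every $W$. Hence $\tau_{a,b}\le2nQ$. ■

When $a=b$, the covering number is governed by a familiar graph invariant. A component $C$ of $H-Z$ is *full* if its neighborhood in $H$ is $Z$. The set $Z$ is a *minimal separator* of $H$ if $H-Z$ has at least two full components. We allow $Z=\emptyset$ when $H$ is disconnected.

*Theorem 2:* Given any connected graph $G$ and integer $a\ge1$, let $\mu$ be the number of minimal separators of $G_a$. Whether $h(f)\le a$ can be decided deterministically with at most $(n+1)\mu$ queries, in time $(\mu+1)\,n^{O(1)}$ apart from evaluating and adding values of $f$. Every randomized algorithm needs at least $2\mu/(3n)$ queries.

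*Proof:* All neighborhoods and components below are taken in $G_a$. Run Algorithm 1 on the complements of the minimal separators. These separators can be listed in $O(n^3)$ time each [5].

To see that this family suffices, let $C_1,C_2$ be two components of $G_a[W]$. Delete $C_1$ and its neighbors from $G_a$, and let $C_2'$ be the component that contains $C_2$. Put $Z=N(C_2')\subseteq N(C_1)$. Then $Z\cap W=\emptyset$. Both $C_2'$ and the component of $G_a-Z$ containing $C_1$ are full. Thus $Z$ is a minimal separator, and $V\setminus Z$ splits $W$.

For the lower bound, fix two full components of each minimal separator $Z$, and let $W_Z$ be their union. A set $S$ that splits $W_Z$ must avoid $Z$, because every node of $Z$ joins the two components. They are then components of $G_a[S]$, each with neighborhood $Z$. So $S$ splits at most $n/2$ of the sets $W_Z$. Apply Lemma 2 to the functions in (1), with $Z$ uniformly random and $p=n/(2\mu)$. ■

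Consequently, a fixed hop parameter $a$ can be verified with polynomially many queries on a class of graphs exactly when the graphs $G_a$ have polynomially many minimal separators. For example, $h(f)\le2$ can be verified with $O(n^2)$ queries on chordal graphs, which have at most $n$ minimal separators.

## IV. Estimation Algorithms for an Arbitrary Graph

### A. Algorithm

For a nonempty set $T$, let $F_a(T)$ be the set of nodes at least $a$ hops from $T$. All our estimators use the following procedure, with different families of test sets.

> **Algorithm 2** `Estimate`
>
> **Input:** $G$, $f$, and families $\mathcal T_1,\mathcal T_2,\dots$ of nonempty node sets.
>
> 1. For $a=1,2,\dots$, compute $\Delta(T,F_a(T))$ for every $T\in\mathcal T_a$.
> 2. Return the first $a$ for which all these overlaps are zero.

Each test takes three queries, and the returned value satisfies $a\le h(f)$.

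*Lemma 4:* Suppose that Algorithm 2 returns $a$. Let $A_1,\dots,A_s\subseteq A$ and $T_1,\dots,T_s\in\mathcal T_a$ satisfy $A_i\subseteq T_i$ and $B\cup\bigcup_{j>i}A_j\subseteq F_a(T_i)$ for every $i$. Then $f(A\mid B)\ge\sum_if(A_i)$.

*Proof:* Monotonicity gives $f(A\mid B)\ge\sum_if(A_i\mid B\cup\bigcup_{j>i}A_j)$. By Lemma 1(a), the $i$th term equals $f(A_i)$. ■

### B. Algorithm Analysis When $\gamma=1$

*Theorem 3:* Given any connected graph, $O(n^2)$ queries suffice to find $r$ with $h(f)\le r\le h(f)+2\lceil n/\log n\rceil$.

Conversely, for every constant $C\ge1$, there are arbitrarily large unit disk graphs on which no randomized algorithm with $n^C$ queries solves $(2,b)$-verification, where $b=\Omega(n/(C\log n))$.

*Proof:* Put $\rho=\lceil n/\log n\rceil$. Classify the nodes of a breadth-first tree by their depth modulo $\rho+1$. Let $Y$ be a smallest class together with the root. Every node is within $\rho$ hops of $Y$, and $|Y|\le\log n+1$.

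Let each $\mathcal T_a$ consist of the $\rho$-neighborhoods of the nonempty subsets of $Y$. There are at most $2n$ of them. Output $r=a+2\rho$, where $a$ is the value returned by Algorithm 2.

Suppose that $\mathcal L(A,B)\ge r$. Let $T$ be the $\rho$-neighborhood of the nodes of $Y$ that are within $\rho$ hops of $A$. Then $A\subseteq T$ and $B\subseteq F_a(T)$, so $\Delta(A,B)=0$. Hence $r\ge h(f)$.

For the lower bound, take a ladder in the integer grid. Its rails consist of the points $(j,0)$ and $(j,2b+1)$ with $0\le j\le2k-2$. Its $k$ rungs consist of the points $(2i,y)$ with $0\le i<k$ and $1\le y\le2b$. This is a unit disk graph with $n=2bk+4k-2$ nodes.

For $x\in\{0,1\}^k$, obtain $W_x$ by deleting the lower or the upper half of each rung, according to $x$. The two components of $W_x$ are $b+1$ hops apart. A set that 2-splits $W_x$ contains no complete rung, so it contains no $W_{x'}$ with $x'\ne x$.

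Lemma 2, applied to (1) with a random $x$, shows that $2^k/3$ queries are needed. Taking $k=\lceil(C+1)\log b\rceil$ and $b$ large proves the claim. ■

### C. Algorithm Analysis When $\gamma<1$

Allowing a loss of value reduces the approximation factor exponentially. It suffices to test balls.

*Theorem 4:* Given any connected graph and $\gamma\in(0,1)$, the $\gamma$-estimation problem can be solved deterministically with $O(n^2h(f))$ queries and
$$r\le(1+\lfloor\log_{1/\gamma}n\rfloor)\,h(f).$$

*Proof:* Let each $\mathcal T_a$ consist of all balls in $G$, of which there are at most $n^2$. Put $J=\lfloor\log_{1/\gamma}n\rfloor$, and output $r=(J+1)a$.

Suppose that $\mathcal L(A,B)\ge r$, and take weights $q$ on $A$ from Lemma 1(c). Start with $A'=A$, and repeat the following step while $q(A')>0$.

Let $v$ be a heaviest node of $A'$, and let $w_j$ be the weight of $A'$ within $ja$ hops of $v$. Since $w_{J+1}\le nw_0<\gamma^{-(J+1)}w_0$, some $j\in\{0,\dots,J\}$ satisfies $w_j\ge\gamma w_{j+1}$. In step $i$, let $T_i$ be the ball of radius $ja$ about $v$, and put $A_i=A'\cap T_i$. Then delete from $A'$ all nodes within $(j+1)a$ hops of $v$.

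The set $B$ and all later sets $A_{i'}$ lie in $F_a(T_i)$. Each $A_i$ carries at least a $\gamma$ fraction of the weight deleted in its step. By Lemma 4,
$$f(A\mid B)\ge\sum_iq(A_i)\ge\gamma q(A)=\gamma f(A).\qquad■$$

If the guarantee is needed only for sets with $|A|\le K$, as in Lemma 3, the same proof allows $\log_{1/\gamma}K$ in place of $\log_{1/\gamma}n$.

### D. A Matching Lower Bound

*Theorem 5:* Given constants $C\ge1$ and $\gamma\in(0,1)$, there are arbitrarily large connected graphs, with integers
$$b=\Omega\!\left(\frac{\log n}{\log(2C/\gamma)}\right),$$
on which no randomized algorithm with $n^C$ queries distinguishes functions with $h(f)\le2$ from functions that are not $(b,\gamma)$-local. This holds even for functions whose values are bounded by a fixed polynomial in $n$.

The idea is to let one group of nodes switch on a large loss of value in another group. In the base function, the switch operates only when the nodes that lose value are connected to it. In the hidden function, it also operates in one further situation, which is hard to find.

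*Proof:* Let $b,k\ge1$ be integers, and put
$$t=\lfloor1/\gamma\rfloor+1,\qquad d=2b,\qquad m=16kt.$$

**Step 1: the graph.** The *points* are the elements of $\Omega=\{1,\dots,m\}^{2d}$. A *line* consists of $m$ points that agree outside one coordinate, so each point lies on $2d$ lines. Join two points if they lie on a common line.

Add a hub $z$, and join each point $x$ to $z$ by a private path with $b$ interior nodes. These $b$ nodes, together with $z$, form the *leg* of $x$. The union $\Sigma$ of all legs is a tree. We have $n=(b+1)m^{2d}+1\le m^{5b}$.

**Step 2: the loss.** For $P\subseteq\Omega$, define
$$\sigma(P)=d|P|-\sum_{\text{lines }\ell}\min\{k,|P\cap\ell|\},\qquad\psi(P)=\max_{P'\subseteq P}\sigma(P').$$
Call a nonempty set $R\subseteq\Omega$ a *core* if each of its points lies on more than $d$ lines that each contain more than $k$ points of $R$. For example, $\Omega$ is a core. We need three properties of $\psi$.

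1. *$\psi(\emptyset)=0$, and $\psi$ is supermodular with all marginal values in $[0,d]$.* Indeed, $\sigma$ is supermodular. If $P_1',P_2'$ are maximizers for $P_1,P_2$, then
$$\psi(P_1)+\psi(P_2)\le\sigma(P_1'\cup P_2')+\sigma(P_1'\cap P_2')\le\psi(P_1\cup P_2)+\psi(P_1\cap P_2).$$
Also, $\psi$ is nondecreasing, and removing a point lowers $\sigma$ by at most $d$.
2. *$\psi$ is additive over the components of $G[P]$.* This holds because each line meets at most one component.
3. *If $\psi(P)>0$, then $P$ contains a core.* Take an inclusion-minimal maximizer $R$. For every $x\in R$, the difference $\sigma(R)-\sigma(R-x)$ is positive. It equals $d$ minus the number of lines through $x$ that contain at most $k$ points of $R$. So $R$ is a core.

**Step 3: the functions.** Let $M(S)$ be the set of points whose legs are not contained in $S$. Let $I_0(S)=1$ if $M(S)$ contains no core, and let $I_0(S)=0$ otherwise.

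Choose independent uniformly random sets $X_1,\dots,X_{2d}\subseteq\{1,\dots,m\}$ of size $m/8$, and put $A=X_1\times\dots\times X_{2d}$. Let $N_A$ be the set of points at Hamming distance less than $b$ from $A$. Note that $N_A\ne\Omega$. Let $I_A(S)=1$ if $I_0(S)=1$ or $M(S)\subseteq N_A$, and let $I_A(S)=0$ otherwise. Both indicators depend only on $S\cap\Sigma$ and are nondecreasing in $S$.

Let $\pi(S)$ count the pairs of distinct nodes of $\Sigma$ whose connecting path in $\Sigma$ lies in $S$. Put $\Lambda=2d|\Omega|$, so that $\Lambda\ge2\max\psi$. For $*\in\{0,A\}$, define
$$f_*(S)=\Lambda\big(n^2|S\cap\Sigma|-\pi(S)\big)+d\,|S\cap\Omega|-I_*(S)\,\psi(S\cap\Omega).\tag{2}$$

These functions vanish on $\emptyset$, and their values are polynomially bounded. Adding a point changes $f_*$ by at least $d-d=0$. Adding a node of $\Sigma$ changes it by at least $\Lambda-\max\psi\ge0$. So both are monotone.

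For submodularity, consider $\partial_{uv}f_*(S)$.

- If $u$ and $v$ are both points, it is nonpositive by Property 1.
- If exactly one is a point, it is minus the product of an increment of $I_*$ and an increment of $\psi$, and so is nonpositive.
- If both lie in $\Sigma$ and their path in $\Sigma$ lies in $S+u+v$, the first term of (2) contributes at most $-\Lambda$. The last term contributes at most $2\max\psi\le\Lambda$.
- If both lie in $\Sigma$ and their path does not lie in $S+u+v$, then one of them belongs to no leg contained in $S+u+v$. Adding that node does not change $M$, whether or not the other node is present. So $\partial_{uv}I_*(S)=0$, while $\partial_{uv}\pi(S)\ge0$.

**Step 4: $h(f_0)\le2$.** The first two terms of (2) are additive over the components of $G[S]$. Let $S_z$ be the component containing $z$, or the empty set if $z\notin S$. Then $M(S)=M(S_z)$. Every other component $S'$ has $M(S')=\Omega$, and hence $I_0(S')=0$.

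Suppose that $I_0(S)=1$. By Property 3, a component of $G[S\cap\Omega]$ with positive $\psi$ contains a core. It therefore contains a point outside $M(S)$, and the leg of that point connects it to $z$. By Property 2, $\psi(S\cap\Omega)=\psi(S_z\cap\Omega)$. The last term of (2) is thus additive over components as well.

**Step 5: $f_A$ is not $(b,\gamma)$-local.** Let $B$ be the union of the legs of the points outside $N_A$. A path from $A$ to $B$ must either run through a whole leg to the hub, or first reach a point outside $N_A$. Hence $\mathcal L(A,B)\ge b$.

Since $M(A)=\Omega$, we have $f_A(A)=d|A|$. Since $M(A\cup B)=N_A$, we have $f_A(A\mid B)=d|A|-\psi(A)$. Exactly $2d|A|/(m/8)$ lines meet $A$, so
$$f_A(A\mid B)\le d|A|-\sigma(A)\le k\cdot\frac{16d|A|}{m}=\frac{f_A(A)}{t}<\gamma f_A(A).$$

**Step 6: the difference is hidden.** Fix $S$. The values $f_0(S)$ and $f_A(S)$ can differ only if $M(S)$ contains a core and $M(S)\subseteq N_A$. If $M(S)$ contains a core, fix one such core $R$, independently of $A$.

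We select $k$ points of $R$ in turn. Call coordinate $i$ of a point *fresh* if no previously selected point has the same value in coordinate $i$. At each step, select a point $x\in R$ with the most fresh coordinates.

This point has more than $d$ fresh coordinates. Otherwise, since $R$ is a core, there is a nonfresh coordinate $i$ such that the line through $x$ in direction $i$ contains more than $k$ points of $R$. One of these points is fresh in coordinate $i$ and agrees with $x$ elsewhere, contradicting the choice of $x$. Mark $d$ fresh coordinates of each selected point. The $kd$ marked (coordinate, value) pairs are distinct.

If $R\subseteq N_A$, each selected point $x$ has fewer than $b$ coordinates with $x_i\notin X_i$. So at least $b$ of its $d=2b$ marked coordinates satisfy $x_i\in X_i$. Any $j$ prescribed distinct pairs all satisfy this condition with probability at most $8^{-j}$. A union bound gives
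$$\Pr[f_A(S)\ne f_0(S)]\le\binom{2b}{b}^k8^{-bk}\le2^{-bk}.$$

By Lemma 2, at least $2^{bk}/3$ queries are needed. Choose the least $k$ with $k\ge5(C+1)\log(16kt)$. Then $\log m=O(\log(2C/\gamma))$, and
$$2^{bk}\ge m^{5b(C+1)}\ge n^{C+1}>3n^C.$$
Finally, $b\ge\log n/(5\log m)$, and $b$ can be taken arbitrarily large. ■

An estimator that guarantees $r\le b$ whenever $h(f)\le2$ would distinguish the two cases in Theorem 5. Theorems 4 and 5 therefore show that $\Theta(\log n)$ is the best approximation factor for every fixed $\gamma\in(0,1)$.

## V. Better Estimation on Unit Disk Graphs

For UAVs at a common altitude with a common communication range, $G$ is a unit disk graph. Its nodes are points in the plane, and two nodes are adjacent if their Euclidean distance is at most 1. By Theorem 3, this geometry does not help in the worst case when $\gamma=1$. When $\gamma<1$, it reduces the error to a single hop.

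*Theorem 6:* Given $\gamma\in(0,1)$ and a connected unit disk graph with its coordinates, the $\gamma$-estimation problem can be solved deterministically with $r\le h(f)+1$, using $n\cdot2^{O(h(f)^2/(1-\gamma)^2)}$ queries.

For fixed $\gamma$, guaranteeing $r\le h(f)$ on such graphs requires $2^{\Omega(\gamma^2n)}$ randomized queries. This holds even for matroid rank functions, and even if the bound on $r$ is required only when $h(f)\le2$.

*Proof:* Partition the plane into half-open square cells of side $1/2$. The nodes in a cell form a clique. Put $w=\lceil4a/(1-\gamma)\rceil$. Let $\mathcal T_a$ consist of the node sets of all unions of nonempty cells that fit in a window of $w\times w$ cells. Then $|\mathcal T_a|\le n2^{4w^2}$. Output $r=a+1$.

Suppose that $\mathcal L(A,B)\ge a+1$, and take weights $q$ on $A$ from Lemma 1(c). Delete $2a$ consecutive columns of cells out of every $w$, with a uniformly random offset, and do the same for rows. A node is deleted with probability at most $4a/w\le1-\gamma$. Fix offsets for which the surviving part of $A$ has weight at least $\gamma f(A)$.

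The surviving cells form boxes, and nodes in different boxes are at least $a$ hops apart. Let $A_i$ be the part of $A$ in box $i$, ignoring boxes that miss $A$. Let $T_i\in\mathcal T_a$ consist of all nodes in the cells that meet $A_i$. Every node of $T_i$ is within one hop of $A$, so $B\subseteq F_a(T_i)$. The other boxes also lie in $F_a(T_i)$. Lemma 4 gives $f(A\mid B)\ge\sum_iq(A_i)\ge\gamma f(A)$.

For the lower bound, let $N$ be even, and place nodes
$$x_i=(i/N,0),\qquad y_i=(i/N,1),\qquad1\le i\le N.\tag{3}$$
The graph consists of two cliques $X,Y$ and the matching edges $x_iy_i$. Two nonempty sets at distance at least 2 lie in different cliques and contain no matched pair, so together they have at most $N$ nodes. Hence $f_0(S)=\min\{|S|,N\}$ satisfies $h(f_0)\le2$.

Choose $R$ uniformly among the sets that contain one node of each matched pair and $N/2$ nodes of each clique. With $s=\lfloor\gamma N/4\rfloor$, define the matroid rank function
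$$f_R(S)=\min\big\{N,\ |S\setminus R|+\min\{|S\cap R|,\,N/2+s\}\big\}.$$
The sets $A=R\cap X$ and $B=R\cap Y$ are two hops apart, and $f_R(A\mid B)=s<\gamma N/2=\gamma f_R(A)$. So $f_R$ is not $(2,\gamma)$-local.

If $f_R(S)\ne f_0(S)$, then $|S\cap R|>N/2+s$ and $|S\setminus R|<N/2-s$. In particular, $|S\cap R|-|S\setminus R|>2s$. Without the balance condition on $R$, this difference is a sum of at most $N$ independent uniform signs. The balance condition holds with probability at least $1/(N+1)$. By Hoeffding's inequality, the two functions differ on $S$ with probability at most $(N+1)e^{-2s^2/N}$. Lemma 2 completes the proof. ■

## VI. Verification for an Explicit Service Function

The difficulty persists when the objective is given explicitly. Suppose that each location has a listed set of users it can serve, and that each UAV serves at most one user. Let $f(S)$ be the maximum number of users served from $S$. This is the rank function of a transversal matroid. We do not require the service sets to be disks.

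*Theorem 7:* Deciding whether $h(f)\le2$ for such a function is coNP-complete, even on the unit disk graphs in (3).

*Proof:* A violating pair $(A,B)$ can be checked by bipartite matching, so the problem is in coNP.

For hardness, take a Vertex Cover instance $(\Gamma,k)$. By adding a large disjoint star and increasing $k$ by one, we may assume that $2k\le|E(\Gamma)|$. Take two disjoint copies of $\Gamma$, and orient corresponding edges in opposite directions. There are $N=2|E(\Gamma)|$ arcs.

Create one user for each vertex of the two copies, and a pool of $N-2k-1$ further users. For arc $i$, location $x_i$ can serve its tail and the pool, and location $y_i$ can serve its head and the pool.

Suppose that $\Gamma$ has a vertex cover of size at most $k$. Assign each edge to an endpoint in the cover, and select the corresponding location in both copies. This gives sets $A\subseteq X$ and $B\subseteq Y$ of size $N/2$ that contain no matched pair. Since $N/2\le N-2k$, one location of $A$ can serve its vertex user and the rest can serve the pool. The same holds for $B$, so $f(A)=f(B)=N/2$. However, only $N-1$ or fewer users are available to $A\cup B$. Hence $h(f)>2$.

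Conversely, if $h(f)>2$, some set $W$ without a matched pair has $f(W)<|W|$. By Hall's theorem, there is a nonempty $W'\subseteq W$ whose set $U'$ of available vertex users satisfies $|W'|>N-2k-1+|U'|$. The set $U'$ covers the $|W'|$ arcs represented in $W'$. Adding one endpoint of every other arc gives a vertex cover of both copies of size at most $|U'|+N-|W'|\le2k$. So $\Gamma$ has a vertex cover of size at most $k$. ■

## VII. Related Work

Khuller et al. [3] used additivity on distant sets to approximate budgeted connected domination. Xu et al. [2] studied a general hop parameter $h$, and Wang et al. [1] improved their ratio from $\frac{1-1/e}{2h+3}$ to $\frac{1-1/e}{2h+2}$. Krause et al. [4] introduced $(r,\gamma)$-locality for sensor placement and exploited it through padded decompositions. These works assume the property or derive it from a model. More recently, Cervenjak et al. [6] obtained guarantees in terms of the radius of an optimal tree, and Inamdar et al. [7] studied parameterized approximations for connected coverage. Neither addresses how to recognize locality.

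The closest recognition problem we know is the decomposition of a submodular function into a direct sum, which is part of the theory of Cunningham [8]. There the parts are independent outright. In our problem, two sets may become dependent through the nodes between them. Seshadhri and Vondrák [9] and Palit and Yoshida [10] studied the query complexity of testing submodularity itself, whereas we take submodularity as a promise. Graph classes with polynomially many minimal separators have been studied for other algorithmic purposes, for example by Abrishami et al. [11].

Several of our tools are classical. Functions that are additive over components are the graph-restricted games of Myerson [12], and building them from connected sets, as in (1), follows Owen [13]. The set $Y$ in Theorem 3 is a distance dominating set in the manner of Meir and Moon [14]. Theorem 4 uses the ball growing of Awerbuch [15], and Theorem 6 uses the shifting method of Hochbaum and Maass [16]. The matroid in Theorem 6 adapts the hidden-set lower bounds of Svitkina and Fleischer [17].

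## VIII. Conclusion

We studied the cost of checking the partial additivity assumption used in connected submodular maximization. On every graph, the query complexity of verification is determined, up to a factor $O(n)$, by the minimal separators of a power of the graph. With polynomially many queries, the best approximation factor for the hop parameter is $\Theta(n/\log n)$ under exact additivity, and $\Theta(\log n)$ when a fixed fraction of the value may be lost. In the latter setting, on unit disk graphs with known coordinates and bounded $h(f)$, one extra hop is both necessary and sufficient.

Our algorithms assume exact evaluations of $f$. Noisy evaluations, and the optimal dependence on $\gamma$ as it tends to 1, remain open.
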